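# Eight Samples per Unit of Regret: Sharp Minimax Comparisons between Safe Linear Bandits and Offline Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear bandit algorithm that must also estimate its parameter can explore with an offline design, or adapt its exploration to the arms that turn out to be cheap. We bound what adaptation can gain in minimax error. We consider any $K$ arms spanning $\mathbb R^d$, Gaussian noise of variance $\sigma^2$, all parameters with mean rewards in $[-1,1]$, and arbitrary costs in $[-1,1]$ with Slater margin $\delta$. Let $R\le T$ and $V$ be budgets on expected regret and terminal safety violation over $T$ rounds, and put $n=\min\{R,\delta R+V\}$.

When $n\gg\sigma d\sqrt T$, the minimax mean squared error is asymptotically at least that of the A-optimal design with $8R$ samples if $d\ge2$, and with $9(\delta R+V)$ samples if $d\ge3$. Neither universal constant can be lowered, and the second bound fails for $d=2$. For $d\ge3$ and $n\gtrsim(1+\sigma)\sqrt{KT\log(2KT)}$, we also determine the minimax error in every seminorm. Up to absolute constants, it is the error of the best offline design with $n$ samples.

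## 1. Introduction

An adaptive clinical trial should treat its participants well, keep harm within a budget, and return an accurate model. Shao & Fang (2026) formalize these goals for linear bandits. On one set of three arms in the plane, they show that regret $R$ and safety violation $V$ force an estimation error of order $(R+V)^{-1/2}$. Their two-phase algorithm, SERMiSC, matches the resulting exponent of the horizon.

The exponent says nothing about the action set, which can change the error by an arbitrarily large factor. In their Remark 4.5, Shao and Fang propose handling this factor with an optimal design computed offline from the features.

Such a design appears wasteful. It ignores the information that exploitation supplies for free, and it charges a nearly optimal arm as much as a bad one. On a rich action set, one might expect adaptive exploration to save a power of the dimension. We show that, in the minimax sense, it saves only an absolute constant.

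**Contributions.** We work in the model of Section 2, with $n=\min\{R,\delta R+V\}$ above explicit thresholds of order $\sqrt T$ or $\sqrt{T\log T}$.

1. *Sharp Lower Bounds.* On every finite action set, the minimax squared error is asymptotically at least that of $8R$ optimally designed samples when $d\ge2$, and of $9(\delta R+V)$ such samples when $d\ge3$ (Theorem 3.1).

2. *The Frontier in Every Seminorm.* For $d\ge3$, the minimax error is within absolute constants of the error of the best offline design with $n$ samples (Theorem 3.2 and Corollary 4.2). The constants do not depend on the arms, the dimension, the seminorm or the margin.

3. *Extremal Examples.* Regular polygons approach the constant $8$, and nets of the sphere in $\mathbb R^3$ approach the constant $9$. A two-armed example shows that the safety bound needs $d\ge3$ (Theorem 4.3).

### 1.1. Related Works

**Trade-off between Regret and Inference.** Simchi-Levi & Wang (2025) established the inverse-square-root law for multi-armed bandits. Xie et al. (2026) study combinatorial actions, and Metelkina & Pronzato (2017) study designs that balance information against regret.

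The closest work besides Shao & Fang (2026) is Ma, Cai & Wei (2026). They bound the product of root regret and confidence-interval length in terms of a family of perturbations, which must be supplied for each model. They obtain matching rates for independent arms, for Hölder classes and, in the linear model, for the Euclidean ball.

Our certificates in Appendix A combine their pointwise comparison of squared perturbations and gaps with the dual variables of Shao and Fang. The use of curvature to limit information goes back at least to Rusmevichientong & Tsitsiklis (2010). Our contribution is to show that *every* action set has a certificate that retains a fixed fraction of the unconstrained design value, and to find the best fraction for squared error.

**Optimal Design and Adaptivity.** The duality between designs and enclosing ellipsoids is classical (Kiefer & Wolfowitz, 1960; Pukelsheim, 2006). We also use volume sampling (Deshpande et al., 2006) and Gaussian conjugacy under adaptive sampling (see Khamaru et al., 2021). Gaussian-width design criteria appear in Katz-Samuels et al. (2020) and Maiti et al. (2026). The latter construct an action set on which adaptivity gains a polynomial factor for identifying a good arm. Our bounds exclude such gains for budgeted parameter estimation in the model below.

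## 2. Preliminaries

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $\xi$ for a standard Gaussian vector of the appropriate dimension. Scalar functions act on symmetric matrices through their eigenvalues. A *design* is a point $q$ of the simplex $\Delta_K$. Throughout, $p$ is a seminorm on $\mathbb R^d$ that is not identically zero.

### 2.2. Problem Formulation

The known arms $x_1,\dots,x_K$ span $\mathbb R^d$. In round $t\le T$, the learner pulls $a_t$ and observes $\mu_{a_t}=\langle x_{a_t},\theta\rangle$ plus independent $N(0,\sigma^2)$ noise. The parameter ranges over all of
$$\Theta=\{\theta:\max_a|\langle x_a,\theta\rangle|\le1\}.$$

The learner also observes and incurs a cost $Z_t(a_t)\in[-1,1]$. Costs are i.i.d. across rounds and independent of the reward noise. Their means $c_a$ satisfy Slater's condition $\min_ac_a\le-\delta$ for a known $\delta\in(0,1]$, and are otherwise arbitrary. An *environment* consists of $\theta$ and the cost distributions.

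Let $\mu^*=\max\{\langle q,\mu\rangle:q\in\Delta_K,\ \langle q,c\rangle\le0\}$. Given $0<R\le T$ and $V\ge0$, a policy is *admissible* if, in every environment,
$$T\mu^*-\mathbb E\sum_{t\le T}\mu_{a_t}\le R,\qquad \mathbb E\sum_{t\le T}Z_t(a_t)\le V.$$
The constraint is terminal, as in Theorem 3.1 of Shao & Fang (2026). Define
$$\mathrm{MSE}^*=\inf\sup\mathbb E|\hat\theta-\theta|^2,\qquad \mathrm{err}_p^*=\inf\sup\mathbb E\,p(\hat\theta-\theta).$$
The infima are over admissible policies and all estimators, and the suprema are over environments.

Put $\Sigma(q)=\sum_aq_ax_ax_a^\top$. The offline benchmarks are
$$A=\inf_q\operatorname{tr}\Sigma(q)^{-1},\qquad w_p=\inf_q\mathbb E\,p\big(\Sigma(q)^{-1/2}\xi\big),$$
with infima over nonsingular designs. Up to rounding, least squares on $N$ optimally designed samples has squared error $\sigma^2A/N$, or $p$-error $\sigma w_p/\sqrt N$. Neither benchmark involves rewards or costs.

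## 3. Pareto Optimal Trade-off

Suppose that the best safe arm has cost zero and the informative arms have cost one. An informative pull must either be charged to $V$ or be offset by $1/\delta$ pulls of a poor arm with cost $-\delta$. In other environments, the pull itself causes constant regret. This suggests the effective sample size
$$n=\min\{R,\ \delta R+V\}.$$

The difficulty is that the optimal arm, the offsetting arm and their neighbors are also informative. On an arbitrary action set, they could reveal exactly the directions that dominate the loss. The following theorems show that some environment always prevents this.

**Theorem 3.1** (Sharp Lower Bound for Squared Error). *Let $\varepsilon\in(0,1]$ and $n\ge18\,\varepsilon^{-3/2}\sigma d\sqrt T$. Then*
$$\mathrm{MSE}^*\ge\frac1{1+4\varepsilon}\cdot\frac{\sigma^2A}{8R}\qquad\text{if }d\ge2,$$
$$\mathrm{MSE}^*\ge\frac1{1+4\varepsilon}\cdot\frac{\sigma^2A}{9(\delta R+V)}\qquad\text{if }d\ge3.$$

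**Theorem 3.2** (Lower Bound for Every Seminorm). *Let $\ell=\min\{d,\log 2K\}$ and $n\ge\sigma\sqrt{d\ell T}$. Suppose that $d\ge3$, or that $d=2$ and $n=R$. Then, for an absolute constant $c_0>0$,*
$$\mathrm{err}_p^*\ge c_0\,\frac{\sigma w_p}{\sqrt n}.$$

The hard environments have deterministic costs that may be disclosed to the learner. Both bounds therefore also hold when costs are seen before acting, as in the second phase of SERMiSC. They also hold under additional anytime constraints, which only shrink the admissible class.

*Proof Sketch.* Complete proofs are in Appendices A–C.

**Step 1: An Information Budget.** Enclose the arms in an ellipsoid and make one contact point optimal. Curvature then bounds the information in the orthogonal directions by twice the regret. For the safety bound, a second contact point serves as the offsetting arm.

**Step 2: A Balanced Ellipsoid.** The ellipsoid dual to the A-optimal design may concentrate the loss along its contact points. We deform it toward the minimum-volume ellipsoid until no direction carries more than $1/m$ of the design, where $m\in\{2,3\}$. Removing $m-1$ volume-sampled contact points then leaves at least $A/m^2$ on average. For general seminorms, we instead reduce the case of a dominant direction to a planar problem.

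**Step 3: Bayesian Reduction.** We put a prior on the remaining directions and bound the Bayes risk. □

## 4. Algorithm Design

### 4.1. Two Phases with an Offline Design

We keep the two-phase structure of SERMiSC and modify the phases to handle a general budget $V$ with bandit feedback on costs. Let
$$E_T=C_0(1+\sigma)\sqrt{KT\log(2KT)},\qquad N=n/4-2E_T,$$
where $C_0\ge1$ is the absolute constant from Lemma D.1.

**Phase I.** Fix a design $q$. Pull each arm $a$ exactly $\lceil Nq_a\rceil$ times and compute least squares. Let $T_1$ be the length of this phase.

**Phase II.** Run the optimistic linear program of Lemma D.1, tightening its constraint by $\eta=(T_1+E_T-V)_+/(T-T_1)$.

**Theorem 4.1** (Upper Bound). *If $N>0$, this policy is admissible. Consequently,*
$$\mathrm{MSE}^*\le\sigma^2A/N,\qquad \mathrm{err}_p^*\le\sigma w_p/\sqrt N.$$

### 4.2. Pareto Optimality of Offline Designs

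**Corollary 4.2.** *If $d\ge3$ and $n\ge16E_T$, then*
$$c_0\frac{\sigma w_p}{\sqrt n}\le\mathrm{err}_p^*\le\sqrt8\,\frac{\sigma w_p}{\sqrt n}.$$
*If $d\ge3$, the arms and $\sigma$ are fixed, and $n/\sqrt{T\log T}\to\infty$, then*
$$\tfrac19-o(1)\le\frac{n\,\mathrm{MSE}^*}{\sigma^2A}\le4+o(1).$$

*Proof.* Combine the three theorems, using $E_T\ge\sigma\sqrt{d\ell T}$ and $\min\{8R,9(\delta R+V)\}\le9n$. □

In this regime, no algorithm improves on the worst-case root mean squared error of the offline design by more than a factor $6+o(1)$.

For the Euclidean loss of Shao and Fang, $A/3\le w_p^2\le A$ by (G3) in Appendix C. Their error bound for SERMiSC has order $\sigma\sqrt{A/(\delta R)}$ when it uses an A-optimal design, a mixing rate of order $\delta$ and $T_1\asymp R$. Under the conditions of Corollary 4.2, this order is unimprovable whenever $V\le\delta R$.

As another example, take $K\ge3$ independent arms and the largest treatment-effect error, $p(\theta)=\max_{a,b}|\theta_a-\theta_b|$. Convexity (Appendix C) and symmetry make the uniform design optimal. The frontier in Corollary 4.2 is then of order $\sigma\sqrt{K\log K/n}$.

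### 4.3. Sharpness of the Constants

**Theorem 4.3.** *Fix $\sigma>0$ and $\beta\in(1/2,1)$. Let $R=T^\beta$ and $T\to\infty$.*

*(a) For the regular $K$-gon on the unit circle, $K\ge3$, any fixed $\delta$, and $V=T$,*
$$\limsup\frac{R\,\mathrm{MSE}^*}{\sigma^2A}\le\frac1{4(1+\cos(2\pi/K))}.$$

*(b) For every $\varepsilon>0$, there are a finite action set in $\mathbb R^3$ and $\delta,v>0$ such that, with $V=vR$,*
$$\limsup\frac{(\delta R+V)\,\mathrm{MSE}^*}{\sigma^2A}\le\frac{1+\varepsilon}9.$$

*(c) For the standard basis of $\mathbb R^2$, any fixed $\delta$, and $V=0$, we have $\limsup R\,\mathrm{MSE}^*/(\sigma^2A)\le4$.*

The bound in (c) does not depend on $\delta$. Hence the second bound of Theorem 3.1 fails in the plane, whatever constant replaces $9$. The proofs of Theorems 4.1 and 4.3 are in Appendix D.

## 5. Conclusion

For $d\ge3$ and budgets above the stated threshold, the minimax frontier factors into a classical design value and the scalar $\min\{R,\delta R+V\}$, up to absolute constants. For squared error, the best universal exchange rates between these budgets and samples are $8$ and $9$.

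**Future Work.** We have not found the sharp constants for unsquared error. Example (b) has $\delta R\ll V$, so the best constant at $V=0$ also remains open. Our hard environments use all of $\Theta$ and unstructured costs. Smaller parameter classes or linear costs may permit larger gains.

## A. Certificates and the Information Budget

**Definition A.1.** A *certificate* consists of an injective $L\in\mathbb R^{d\times k}$, a vector $\theta_0$, an arm $i$, costs $c\in[-1,1]^K$ with $\min_ac_a\le-\delta$, and numbers $\alpha\in[0,2]$ and $\lambda\in\{0,1\}$. With $g_a=L^\top x_a$, it must satisfy, for all $a$:

1. $|g_a|^2+\langle\theta_0,x_a\rangle^2\le1$;
2. $g_i=0$ and $c_i\le0$;
3. $|g_a|^2\le\alpha\langle\theta_0,x_i-x_a\rangle+\lambda c_a$.

Its *price* is $\alpha R+\lambda V$.

Suppose that condition 1 holds and $\langle\theta_0,x_i\rangle=1$. Since $1-s^2\le2(1-s)$, the choices $c\equiv-1$, $\alpha=2$, $\lambda=0$ give a certificate of price $2R$. We call it a *regret certificate*.

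For $r\in(0,1)$, put $\rho=\sqrt{1-r^2}$ and
$$\theta_z=\rho\theta_0+Lz,\qquad G_r=\{z:|\langle z,g_a\rangle|\le r|g_a|\text{ for all }a\}.$$
The set $G_r$ contains the Euclidean ball of radius $r$.

**Lemma A.2.** *Take a certificate of price at most $b$, and let $z\in G_r$. Then $\theta_z\in\Theta$. Under $\theta_z$ and the deterministic costs $c$, every admissible policy satisfies*
$$B:=\mathbb E\sum_{t\le T}|g_{a_t}|^2\le\frac{(\sqrt b+2r\sqrt T)^2}{1-r^2}.$$

*Proof.* By condition 1 and Cauchy–Schwarz,
$$|\langle\theta_z,x_a\rangle|\le\rho|\langle\theta_0,x_a\rangle|+r|g_a|\le1.$$
Arm $i$ is safe, so $\mu^*\ge\mu_i$. Since $g_i=0$ and $\mathbb E\sum_t|g_{a_t}|\le\sqrt{TB}$,
$$R\ge\rho\,\mathbb E\sum_t\langle\theta_0,x_i-x_{a_t}\rangle-r\sqrt{TB}.$$
Summing condition 3 along the trajectory gives
$$B\le\frac\alpha\rho\big(R+r\sqrt{TB}\big)+\lambda V\le\frac{b+2r\sqrt{TB}}\rho.$$
Hence $\sqrt B\le\sqrt{b/\rho}+2r\sqrt T/\rho$, which implies the claim. □

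## B. Proof of Theorem 3.1

### B.1. A Balanced Ellipsoid

**Lemma B.1.** *Let $m\in\{2,3\}$ with $m\le d$. There are $D\succ0$, $\kappa>0$ and a design $q$ with the following properties, where $u_a=Dx_a$ and $C=\min(D,\kappa)$. All $|u_a|\le1$, with equality on the support of $q$, and*
$$W:=\sum_aq_au_au_a^\top=\frac C{m\kappa}.$$

*Proof.* The set $\mathcal M=\{M\succeq0:\max_ax_a^\top Mx_a\le1\}$ is compact and convex. Define
$$\psi_\kappa(s)=\begin{cases}2\sqrt s/\kappa,&0\le s\le\kappa^2,\\2+\log(s/\kappa^2),&s\ge\kappa^2.\end{cases}$$
This function is strictly concave, and continuously differentiable for $s>0$, with $s\psi_\kappa'(s)=\min(\sqrt s/\kappa,1)$. Thus $\operatorname{tr}\psi_\kappa(M)$ is strictly concave and has a unique maximizer $M_\kappa$ on $\mathcal M$. By compactness and uniqueness, $M_\kappa$ is continuous in $\kappa$.

Moreover, $M_\kappa\succ0$. Otherwise, mix it with a feasible multiple of $I$, using weight $\eta$. The zero eigenvalues gain order $\sqrt\eta$ and the others lose $O(\eta)$, a contradiction for small $\eta$.

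Consider the continuous function
$$\phi(\kappa)=\operatorname{tr}\min(M_\kappa^{1/2}/\kappa,1).$$
It tends to $0$ as $\kappa\to\infty$. Let $M^\circ$ maximize $\log\det$ on $\mathcal M$. If $\kappa^2<\lambda_{\min}(M^\circ)$, our objective equals $\log\det$ plus a constant near $M^\circ$. Concavity then gives $M_\kappa=M^\circ$, so $\phi(\kappa)=d$. Hence $\phi(\kappa)=m$ for some $\kappa$. Fix this value and put $D=M_\kappa^{1/2}$.

The Karush–Kuhn–Tucker conditions give $\psi_\kappa'(M_\kappa)=\sum_ay_ax_ax_a^\top$, where $y\ge0$ is supported on $\{a:|u_a|=1\}$. Multiplying by $D$ on both sides gives $\sum_ay_au_au_a^\top=C/\kappa$. Taking traces gives $\sum_ay_a=m$. Set $q=y/m$. □

Define $Q=D^2-C^2+\kappa C\succeq0$. Checking eigenvalues above and below $\kappa$ shows that $Q=\kappa D^2C^{-1}$. Thus $\Sigma(q)^{-1}=DW^{-1}D=mQ$, and
$$W\preceq I/m,\qquad \operatorname{tr}C=m\kappa,\qquad A\le m\operatorname{tr}Q.\tag{1}$$

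**Lemma B.2.** *If $U$ has $d-m+1$ orthonormal columns and $P=UU^\top$, then $\|DU\|_*^2\ge\operatorname{tr}(PQ)$.*

*Proof.* For $S\succ0$, Cauchy–Schwarz gives
$$(\operatorname{tr}S^{1/2})^2=\min\{\operatorname{tr}(SJ^{-1}):J\succ0,\ \operatorname{tr}J=1\}.$$
Every such $J$ has $J^{-1}\succeq I$. Split $U^\top D^2U=U^\top C^2U+U^\top(D^2-C^2)U$ to obtain
$$\|DU\|_*^2\ge\|CU\|_*^2+\operatorname{tr}\big(P(D^2-C^2)\big).$$
Since $C\preceq\kappa I$ and $I-P$ has rank $m-1$,
$$\|CU\|_*\ge\operatorname{tr}(PC)\ge m\kappa-(m-1)\kappa=\kappa.$$
Therefore $\|CU\|_*^2\ge\kappa\operatorname{tr}(PC)$, which proves the lemma. □

By (1) and Lemma B.2, a random choice of $U$ satisfies
$$\mathbb EP\succeq I/m\quad\Longrightarrow\quad\mathbb E\|DU\|_*^2\ge A/m^2.\tag{2}$$

### B.2. Choosing the Hard Environment

**Proposition B.3.** *(a) If $d\ge2$, some certificate has price $b=2R$ and $\|L\|_*^2/b\ge A/(8R)$.*

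*(b) If $d\ge3$, there are $b\ge(\delta R+V)/2$ and a certificate of price at most $b$ with $\|L\|_*^2/b\ge A/(9(\delta R+V))$.*

*Proof of (a).* Take $m=2$, draw $i\sim q$, and let $P=UU^\top$ project onto $u_i^\perp$. Then $\mathbb EP=I-W\succeq I/2$. By (2), some $i$ in the support of $q$ has $\|DU\|_*^2\ge A/4$.

Set $L=DU$ and $\theta_0=Du_i$. Then
$$|g_a|^2+\langle\theta_0,x_a\rangle^2=|Pu_a|^2+\langle u_i,u_a\rangle^2\le1,$$
and $\langle\theta_0,x_i\rangle=1$. This gives a regret certificate. □

*Proof of (b).* Take $m=3$.

**Step 1: Sampling two arms.** Write $s=\langle u_i,u_j\rangle$, and let $\mathbb E_0$ denote expectation for independent $i,j\sim q$. Put $\bar u=\sum_aq_au_a$. Since $\bar u\bar u^\top\preceq W\preceq I/3$ and $\operatorname{tr}W=1$,
$$\mathbb E_0s=|\bar u|^2\le\tfrac13,\qquad \mathbb E_0s^2=\operatorname{tr}W^2\le\tfrac13.\tag{3}$$

Now draw $(i,j)$ with probability proportional to $q_iq_j(1-s^2)$, so that $|s|<1$. Let $P=UU^\top$ project onto $\{u_i,u_j\}^\perp$, and put $L=DU$. We have
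$$I-P=\frac{u_iu_i^\top+u_ju_j^\top-s(u_iu_j^\top+u_ju_i^\top)}{1-s^2}.$$
Using $\mathbb E_0[s\,u_iu_j^\top]=W^2$,
$$\mathbb E(I-P)=\frac{2(W-W^2)}{1-\operatorname{tr}W^2}\preceq\frac{4/9}{2/3}I=\frac23I.$$
Thus (2) gives $\mathbb E\|L\|_*^2\ge A/9$.

**Step 2: Separating their rewards.** Let $h=|u_i-u_j|=\sqrt{2-2s}$. Let $e$ and $e'$ be the orthogonal unit vectors along $u_i-u_j$ and $u_i+u_j$. Define the unit vector
$$\omega=\frac{2h\,e+|1-h^2|\,e'}{1+h^2}.$$
Then
$$\gamma:=\langle\omega,u_i-u_j\rangle=\frac{2h^2}{1+h^2}<2,\qquad \langle\omega,u_i\rangle=\frac{h^2+|1-h^2|\sqrt{1-h^2/4}}{1+h^2}\ge\frac12.$$
For the last inequality, drop the second term if $h\ge1$, and use $\sqrt{1-h^2/4}\ge1/2$ otherwise.

Since $1/\gamma=(3-2s)/(4(1-s))$, (3) gives
$$\mathbb E\frac1\gamma=\frac{3+\mathbb E_0s-2\mathbb E_0s^2}{4-4\mathbb E_0s^2}\le1.$$
Put $b=\delta R/\gamma+V\ge(\delta R+V)/2$. Then $\mathbb Eb\le\delta R+V$. Hence some pair satisfies $\|L\|_*^2/b\ge A/(9(\delta R+V))$. Fix this pair.

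**Step 3: Assigning costs.** If $\delta/\gamma>2$, use the regret certificate with this $L$ and $\theta_0=Du_i$. Its price is $2R\le b$.

Otherwise take $\theta_0=D\omega$, $\alpha=\delta/\gamma$ and $\lambda=1$. Set $c_i=0$, $c_j=-\delta$, and $c_a=1$ for all other arms. The price is $b$. Conditions 1 and 2 hold because $P\omega=Pu_i=0$.

Both sides of condition 3 vanish at $i$ and $j$. For any other arm, put $y=\langle\omega,u_a\rangle$, so that $|g_a|^2\le1-y^2$. Then
$$\alpha\langle\theta_0,x_i-x_a\rangle+1-|g_a|^2\ge\frac\alpha2-\alpha y+y^2\ge\frac\alpha2-\frac{\alpha^2}4\ge0.\qquad\square$$

### B.3. Bayesian Reduction

We use the van Trees inequality (Gill & Levit, 1995). Consider a regular one-parameter model with Fisher information $I(z)$, and a smooth prior on an interval that vanishes at the endpoints and has Fisher information $I_0$. Every estimator then has Bayes squared error at least $1/(\mathbb EI(z)+I_0)$.

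Take a certificate from Proposition B.3. In both cases $b\ge n/2$. After rotating $\mathbb R^k$, the columns $L_l$ of $L$ are orthogonal, so $\sum_l|L_l|=\|L\|_*$.

Let $r=(\varepsilon/4)\sqrt{n/T}$. Give $z_1,\dots,z_k$ independent priors with density proportional to $\cos^2(\pi\sqrt d\,z_l/(2r))$ on $[-r/\sqrt d,r/\sqrt d]$. Each prior has Fisher information $\pi^2d/r^2$, and $z\in G_r$ surely.

The likelihood is a product of Gaussian densities and policy factors that do not depend on $z$. The score for $z_l$ is a sum of martingale differences. Its prior-averaged information is therefore $B_l/\sigma^2$, where $B_l=\mathbb E\sum_t(g_{a_t})_l^2$.

Set $\hat z_l=\langle\hat\theta-\rho\theta_0,L_l\rangle/|L_l|^2$. Apply van Trees conditionally on the other coordinates, then Jensen's inequality and Cauchy–Schwarz:
$$\mathbb E|\hat\theta-\theta_z|^2\ge\sum_l|L_l|^2\,\mathbb E(\hat z_l-z_l)^2\ge\sum_l\frac{\sigma^2|L_l|^2}{B_l+\pi^2\sigma^2d/r^2}\ge\frac{\sigma^2\|L\|_*^2}{\sum_lB_l+\pi^2\sigma^2d^2/r^2}.$$

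By Lemma A.2 and $n\le\min\{2b,T\}$,
$$\sum_lB_l\le b\,\frac{(1+\varepsilon/\sqrt2)^2}{1-\varepsilon^2/16}\le(1+3\varepsilon)b.$$
Since $18^2>32\pi^2$, the hypothesis on $n$ gives
$$\frac{\pi^2\sigma^2d^2}{r^2}=\frac{16\pi^2\sigma^2d^2T}{\varepsilon^2n}\le\frac{\varepsilon n}2\le\varepsilon b.$$
The Bayes risk is thus at least $\sigma^2\|L\|_*^2/((1+4\varepsilon)b)$. Proposition B.3 completes the proof. □

## C. Proof of Theorem 3.2

We use three facts about centered Gaussian vectors $Y$ and $Y'$.

- **(G1)** If $\operatorname{Cov}Y\preceq\operatorname{Cov}Y'$, then $\mathbb Ep(Y)\le\mathbb Ep(Y')$, by Jensen's inequality.
- **(G2)** $\mathbb P(p(Y-y)<s)\le\mathbb P(p(Y)<s)$ for all $y$ and $s$ (Anderson, 1955).
- **(G3)** $\mathbb Ep(Y)^2\le3(\mathbb Ep(Y))^2$, and $\mathbb P\big(p(Y)\ge\frac12\mathbb Ep(Y)\big)\ge1/12$.

For (G3), write $p(Y)$ as a seminorm of $\xi$ with Lipschitz constant $\Lambda$. Its mean is at least $\sqrt{2/\pi}\,\Lambda$ by (G1). Its variance is at most $\Lambda^2$ by the Gaussian Poincaré inequality. This proves the first claim, and Paley–Zygmund gives the second.

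### C.1. Certificates for an Arbitrary Seminorm

For injective $L$, define
$$H(L)=\inf\{\mathbb E\,p(LJ^{-1/2}\xi):J\succ0,\ \operatorname{tr}J\le1\}.$$

**Lemma C.1.** *If $d\ge2$, some regret certificate has $H(L)\ge w_p/5$.*

*Proof.* Write $w=w_p$. It is positive by (G1), since the design matrices are bounded.

**Step 1: An enclosing ellipsoid.** The function $f(\Sigma)=\mathbb Ep(\Sigma^{-1/2}\xi)$ is convex on positive definite matrices. To see this, diagonalize two such matrices simultaneously by congruence. Along the segment joining them,
$$f=\mathbb E\,p\Big(\sum_ls_l^{-1/2}\xi_lF_l\Big),$$
with fixed vectors $F_l$ and affine functions $s_l>0$. The map $y\mapsto\mathbb Ep(\sum_ly_l\xi_lF_l)$ is convex and even in each coordinate, so it is nondecreasing on the positive orthant. Each $s_l^{-1/2}$ is convex, which proves the claim.

The set $\{\Sigma\succ0:f(\Sigma)<w\}$ is nonempty, open, convex and disjoint from $\{\Sigma(q):q\in\Delta_K\}$. Separation gives a symmetric $M\ne0$ such that $\operatorname{tr}(M\Sigma)>\max_ax_a^\top Mx_a$ on this set. By (G1), the set is closed under adding positive semidefinite matrices, so $M\succeq0$. Normalize the maximum to $1$.

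Adding a small multiple of $I$ and renormalizing gives $M'\succ0$ with $\max_ax_a^\top M'x_a=1$ and $M'\succeq0.99M$. The lemma is invariant under linear changes of coordinates, with parameters transformed dually and $p$ transformed accordingly. We may therefore assume $M'=I$.

Now all arms lie in the unit ball, and some arm $u$ has length one. Since $f(s\Sigma)=s^{-1/2}f(\Sigma)$,
$$f(\Sigma)\ge0.99w\qquad\text{whenever }\Sigma\succ0,\ \operatorname{tr}\Sigma\le1.\tag{4}$$

**Step 2: The first candidate.** Let $L^{(1)}$ be an isometry onto $u^\perp$. With $\theta_0=u$, it gives a regret certificate. Apply (4) to $\Sigma=(L^{(1)}JL^{(1)\top}+uu^\top)/2$, use the triangle inequality, and take the infimum over $J$:
$$0.99w\le\sqrt2\big(H(L^{(1)})+\sqrt{2/\pi}\,p(u)\big).\tag{5}$$

**Step 3: The second candidate.** Choose a plane of parameters containing $u$, and restrict the arms to it as linear functionals. The Kiefer–Wolfowitz theorem gives an isomorphism $F$ from $\mathbb R^2$ onto this plane with the following properties. The vectors $v_a=F^\top x_a$ have length at most one, and some design $q$ supported on those of length one satisfies $\sum_aq_av_av_a^\top=I/2$.

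Write $u=Fy$. Then $|y|^2=2\sum_aq_a\langle u,x_a\rangle^2\le2$. Let $v_a^\perp$ be the rotation of $v_a$ by a right angle. These vectors also have second moment $I/2$, so
$$y=2\sum_aq_a\langle y,v_a^\perp\rangle v_a^\perp,\qquad \sum_aq_a|\langle y,v_a^\perp\rangle|\le|y|/\sqrt2\le1.$$
Hence $p(u)\le2p(Fv_i^\perp)$ for some $i$ in the support of $q$.

Put $L^{(2)}=Fv_i^\perp$ and $\theta_0=Fv_i$. Then $|g_a|^2+\langle\theta_0,x_a\rangle^2=|v_a|^2\le1$ and $\langle\theta_0,x_i\rangle=1$. This is a regret certificate with
$$H(L^{(2)})=\sqrt{2/\pi}\,p(Fv_i^\perp)\ge\tfrac12\sqrt{2/\pi}\,p(u).$$
By (5), one of the two candidates has $H\ge0.99w/(3\sqrt2)\ge w/5$. □

**Lemma C.2.** *If $d\ge3$, some certificate has price $\delta R+V$ and $H(L)\ge w_p/25$.*

*Proof.* Apply Lemma C.1, and call its arm $j$ and its matrix $\tilde L$. Let $U$ be an isometry onto $x_j^\perp$. Since $\tilde L^\top x_j=0$, we can write $\tilde L=UL'$.

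Consider the arms $U^\top x_a$, which span $\mathbb R^{d-1}$, and the seminorm $p\circ U$. For any nonsingular design matrix $\Sigma'$ of these arms, put $J=L'^\top\Sigma'L'$. Condition 1 gives $\operatorname{tr}J\le1$. Also $L'J^{-1}L'^\top\preceq\Sigma'^{-1}$, because conjugating the left side by $\Sigma'^{1/2}$ gives an orthogonal projection. By (G1), the design value of the restricted problem is at least $H(\tilde L)\ge w_p/5$.

Apply Lemma C.1 to the restricted problem and map the result back by $U$. We obtain $L$, $\theta_0$ and $i$ satisfying condition 1, with
$$H(L)\ge w_p/25,\qquad g_i=g_j=0,\qquad\langle\theta_0,x_i\rangle=1,\qquad\langle\theta_0,x_j\rangle=0.$$
Take $\alpha=\delta$, $\lambda=1$, $c_i=0$, $c_j=-\delta$, and all other costs equal to $1$. Both sides of condition 3 vanish at $i$ and $j$. Elsewhere its right side is at least $1$. □

### C.2. Bayesian Reduction

Use Lemma C.1 if $n=R$, and Lemma C.2 otherwise. The price is at most $2n$ and $H(L)\ge w_p/25$. With $r=\frac12\sqrt{n/T}$, Lemma A.2 gives $B\le8n$ for all $z\in G_r$.

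Draw $z\sim N(0,\tau^2I_k)$ with $\tau^2=r^2/(100\ell)$, and run the policy under $\theta_z$. We use no regret or cost guarantee outside $G_r$. We have
$$\mathbb P(z\notin G_r)\le0.01.$$
If $\ell=d$, this follows from Markov's inequality for $|z|^2$. If $\ell=\log2K$, it follows from the union bound $2Ke^{-50\ell}$.

The policy factors in the likelihood do not depend on $z$. The posterior is therefore Gaussian with precision
$$J=\tau^{-2}I+\sigma^{-2}\sum_tg_{a_t}g_{a_t}^\top.$$
The hypothesis on $n$ gives $\sigma^2k/\tau^2\le400\sigma^2d\ell T/n\le400n$. Markov's inequality on $\{z\in G_r\}$ gives
$$\mathbb P\Big(\sum_t|g_{a_t}|^2>400n\Big)\le0.02+0.01.$$
Thus the event $\{\operatorname{tr}J\le800n/\sigma^2\}$, which is determined by the history, has probability at least $0.97$.

Put $s=\sigma H(L)/(2\sqrt{800n})$. On this event, $\mathbb E_\xi\,p(LJ^{-1/2}\xi)\ge2s$. By (G2) and (G3), the posterior probability of $p(\hat\theta-\theta_z)\ge s$ is then at least $1/12$. Consequently,
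$$\mathbb P\big(p(\hat\theta-\theta_z)\ge s,\ z\in G_r\big)\ge0.97/12-0.01>1/15.$$
Some $z\in G_r$ therefore has risk at least $s/15\ge c_0\sigma w_p/\sqrt n$. □

## D. Analysis of the Algorithms

### D.1. Safe Regret Minimization

The next lemma combines standard optimism and constraint tightening (Agrawal & Devanur, 2014; Liu et al., 2021).

**Lemma D.1.** *For a sufficiently large absolute $C_0$, any $\eta\in[0,\delta]$ and any $T'\le T$, there is a policy with the following guarantees in every environment. Its expected regret over $T'$ rounds is at most $2\eta T'/\delta+E_T$, and its expected cost is at most $-\eta T'+E_T$.*

*Proof.* Let $\hat\mu,\hat c$ be the empirical means, set to zero for unpulled arms, and let $N_t(a)$ count earlier pulls. Define
$$\chi_t(a)=(1+\sigma)\sqrt{\frac{2\log(4KT^2)}{\max\{1,N_t(a)\}}}.$$
Sample from a design $q_t$ that maximizes $\langle q,\hat\mu+\chi_t\rangle$ subject to $\langle q,\hat c-\chi_t\rangle\le-\eta$. If there is none, act arbitrarily.

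With probability at least $1-1/T$, all empirical means stay within $\chi_t$ of their true values. Mixing an optimal safe design with the safest arm, with weight $\eta/\delta$ on the latter, gives cost at most $-\eta$ and reward at least $\mu^*-2\eta/\delta$. On the confidence event this mixture is feasible, so
$$\mu^*-\langle q_t,\mu\rangle\le2\eta/\delta+2\langle q_t,\chi_t\rangle,\qquad\langle q_t,c\rangle\le-\eta+2\langle q_t,\chi_t\rangle.$$
Finally,
$$\mathbb E\sum_t\langle q_t,\chi_t\rangle=\mathbb E\sum_t\chi_t(a_t)\le3(1+\sigma)\sqrt{2KT\log(4KT^2)}.$$
The failure event adds at most $2$ to each total. □

### D.2. Proof of Theorem 4.1

Since $\sqrt{KT}\le E_T<n\le T$, we have $K\le E_T$. Thus $T_1\le N+K\le n/4-E_T$, and
$$\eta(T-T_1)\le(n/4-V)_+\le\delta R/4.$$
In particular, $\eta\le\delta$. By Lemma D.1, the expected cost is at most $T_1-\eta(T-T_1)+E_T\le V$. The regret is at most $2T_1+R/2+E_T\le R$.

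For a nonsingular design, the least-squares error is centered Gaussian with covariance at most $\sigma^2\Sigma(q)^{-1}/N$. Take its trace or apply (G1), and then take the infimum over $q$. □

### D.3. Proof of Theorem 4.3

All three policies begin with a pilot of $\lceil\sqrt R\rceil$ pulls per arm. Let $e$ be the largest error among the resulting estimates $\hat\mu_a$ and $\hat c_a$. Then $\mathbb Ee=o(1)$. Here and below, all $o(\cdot)$ bounds are uniform over environments.

The pilot determines a schedule of $O(R)=o(T)$ further pulls, with counts rounded up. Only these pulls are used for estimation, so the design is fixed conditionally on the pilot.

The remaining rounds use Lemma D.1. Since $E_T=o(R)$ and $\delta$ is fixed, a suitable $\eta=o(R/T)$ removes any expected excess cost of order $o(R)$ at an additional regret of $o(R)$.

**Part (a).** Unit arms have $\operatorname{tr}\Sigma(q)=1$, and the uniform design gives $I/2$. Hence $A=4$. Put $\varphi=2\pi/K$ and fix $\zeta\in(0,1)$.

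Pull the empirically best arm $i$ a total of $R/\zeta$ times. Pull each of its two neighbors
$$N'=\frac{(1-\zeta)R}{2(1-\cos\varphi)}$$
times. The neighbors sum to $2\cos\varphi\,x_i$, and $\mu^*-\mu_i\le2e$. The expected regret is therefore at most
$$O(R)\,\mathbb Ee+2N'(1-\cos\varphi)+o(R)=(1-\zeta)R+o(R).$$
The cost is at most $T$, so the policy is admissible for large $T$.

The information matrix is diagonal in the basis $x_i,x_i^\perp$. Its entries are at least $R/\zeta$ and $2N'\sin^2\varphi=(1-\zeta)(1+\cos\varphi)R$. Hence, for large $T$,
$$\frac{R\,\mathrm{MSE}^*}{\sigma^2}\le\zeta+\frac1{(1-\zeta)(1+\cos\varphi)}.$$
Let $\zeta\to0$.

**A schedule with two cheap arms.** Let $j$ minimize $\hat c_j$, so that $c_j\le-\delta+2e$. Let $\hat q$ maximize $\langle q,\hat\mu\rangle$ subject to $\langle q,\hat c\rangle\le0$. If this program is infeasible, let $\hat q$ be the point mass at $j$. Then
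$$\langle\hat q,c\rangle\le2e,\qquad\mu^*-\langle\hat q,\mu\rangle\le2e/\delta+2e.$$
The second inequality is trivial if $e>\delta$. Otherwise, the mixture in Lemma D.1 with $\eta=e$ is empirically feasible, which proves it.

Pull each arm $a$ a total of $(KR/\delta)\hat q_a$ times, and pull $j$ another $R/8$ times. There are two cases.

- If $\hat q_j\le1-\delta/4$, some arm $j'\ne j$ has already received at least $R/4$ pulls.
- Otherwise $\langle\hat q,c\rangle\le c_j+\delta/2\le-\delta/2+2e$. Choose any $j'\ne j$ and pull it $R/8$ times. The first block has conditional expected cost at most $-KR/2+2eKR/\delta+K$, which covers these pulls up to a term of mean $o(R)$.

This schedule has expected cost at most $o(R)$ and expected regret at most $R/2+o(R)$. It always pulls two distinct arms at least $R/8$ times each.

**Part (c).** For the standard basis of $\mathbb R^2$, the schedule gives squared error at most $16\sigma^2/R$, and $A=4$.

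**Part (b).** Fix $\zeta\in(0,1)$. Choose finitely many pairwise nonparallel unit vectors in $\mathbb R^3$, including an orthonormal basis, such that every unit vector $\nu$ has an arm with $\langle\nu,x_a\rangle^2\ge1-\zeta$. As in (a), $A=9$.

Run the preceding schedule, and let $\nu$ be a unit normal to $x_j$ and $x_{j'}$. Pull an arm with $\langle\nu,x_a\rangle^2\ge1-\zeta$ another $V=vR$ times, where $v<1/4$. The expected cost is at most $V+o(R)$ and the expected regret is at most $(1/2+2v)R+o(R)$. With the final rounds included, the policy is admissible for large $T$.

Estimate $\theta$ from the sample means of the basis $x_j,x_{j'},x_a$. The dual basis vector for $x_a$ is $\nu/\langle\nu,x_a\rangle$. The other two have lengths bounded in terms of the action set alone. Thus, for a constant $C_{\mathcal X}$ depending only on that set,
$$\limsup\frac{(\delta R+V)\,\mathrm{MSE}^*}{\sigma^2}\le(\delta+v)\Big(C_{\mathcal X}+\frac1{(1-\zeta)v}\Big).$$
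With $\delta=v^2$, the right side tends to $1/(1-\zeta)$ as $v\to0$. Choosing $\zeta$ and then $v$ small enough proves the claim. □
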